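# Uncertainty Weights for Subpopulation Shift: Invariance and a Sharp √log Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** When subpopulation labels are missing, reweighted mixup (RMix) weights each training example by the posterior probability that it is misclassified. It has not been known which distribution this rule produces. We determine it for Bayesian logistic regression on arbitrary data with margin $\gamma$, in any dimension. Under a vague prior it is the normalized Gaussian surface area measure of the version space, in which the training proportions cancel. We then prove three finite-sample guarantees. First, two training sets that cover the same region yield nearly the same reweighted distribution, whatever their proportions. Second, every subpopulation receives a share of at least its influence on the posterior divided by $\Gamma\asymp\gamma^{-2}\sqrt{\log(\gamma^2N)}$, where $N$ is the sample size. No weighting can guarantee more, up to a constant. Third, strongly regularized RMix with these weights has expected error $O(\Gamma/n_g)$ on every subpopulation with $n_g$ examples, and this rate is exact. As a by-product, we obtain the exact worst-case expected error of the Gibbs classifier and the Bayes point under a margin condition.

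## 1 Introduction

Under subpopulation shift, training and test data are made of the same groups in different proportions. Importance weighting corrects for this by dividing each group's loss by its training frequency [3]. Its defining property is that the reweighted distribution no longer depends on the training proportions.

Group labels are often unavailable, so many methods infer weights from a preliminary model. Han et al. [1], [2] define the uncertainty $u_i$ of a training example as its posterior probability of being misclassified. They estimate it from checkpoints and train RMix with weights $\eta u_i+c$. The method performs well, and their plots show that small groups tend to have large uncertainty.

However, a score can rank groups correctly and still be far from an importance weight. The linear rule is postulated in [1], and the theory there concerns fixed weights that are constant on known groups. We therefore ask: *to which distribution does uncertainty reweight the data, and does that distribution remember the training proportions?*

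We answer this question for logistic regression, a generalized linear model of the kind analyzed in [1]. We assume a margin and no generative model for the groups. Our contributions are as follows.

1. We identify the reweighted distribution. Under a vague prior, each example is weighted by the area of its face of the version space.
2. We prove a dimension-free bound showing that this distribution is nearly invariant under subpopulation shift.
3. We prove that all influential subsets of the data receive large weight simultaneously, with the best worst-case guarantee possible for any weighting.
4. We give matching upper and lower bounds on the group-wise test error of regularized RMix. The size of the other groups enters only through $\sqrt{\log(\gamma^2N)}$.

## 2 Related Work

### 2.1 Reweighting under subpopulation shift

**Known groups.** Importance weights can lose their effect without regularization [4], while weight decay and early stopping restore it [5], [6]. Worst-group rates for weighted interpolators are known for Gaussian and sub-Gaussian clusters [7], [8]. These analyses take the groups as given.

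**Unknown groups.** JTT upweights the errors of one checkpoint [9], and later methods accumulate errors over training [2], [10]. Khan et al. [11] observed that Bayesian uncertainty tracks rarity. Existing theory explains why rare groups are learned late [12]–[14]. We know of no earlier distribution-free guarantee for the distribution that the uncertainty weights produce.

### 2.2 Bayesian linear classifiers

The Gibbs classifier predicts with a posterior draw, and the Bayes point predicts with the posterior mean [15]. We use two known ideas about them: the expansion of the posterior mean in the training points [16], and the comparison of their errors by log-concavity [17]. Prediction errors have been related to sensitivity under data deletion [18], and distances between posteriors have been bounded by log-density gradients [19]. Our influence bound is in the same spirit.

The best dimension-free error bound we know for these two classifiers is the PAC-Bayesian one, of order $\log N/(\gamma^2N)$ [20], [21]. In expectation, we replace the logarithm by its square root and show that no further improvement is possible. The leave-one-out step follows the classical argument for support vector machines [22].

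### 2.3 Gaussian geometry

The Gaussian surface area measure is studied in [23]. Surface area measures are Hölder continuous in fixed dimension [24], whereas we need a dimension-free bound relative to a volume that can be tiny. We obtain it by perturbing along the Ornstein–Uhlenbeck flow, a familiar device for Gaussian maxima [25].

## 3 Preliminary

Let $\mathcal D=\{(x_i,y_i)\}_{i=1}^N$, with unit vectors $x_i\in\mathbb R^d$ and labels $y_i=\pm1$. Write $z_i=y_ix_i$. We assume that the data have **margin** $\gamma>0$: for some unit vector $\theta^*$,
$$\gamma_i:=z_i^\top\theta^*\ge\gamma\quad\text{for all }i.$$
No bound below depends on $d$, so the $x_i$ may be pretrained or kernel features.

Let $\sigma(t)=1/(1+e^{-t})$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and $\varphi_d$ the standard normal density on $\mathbb R^d$. A Gaussian prior of scale $R\ge1$ gives, after rescaling, the posterior
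$$\nu(d\theta)=\frac1Z\prod_{i=1}^N\sigma(Rz_i^\top\theta)\,\varphi_d(\theta)\,d\theta .$$
Its mean is $\bar\theta$. The posterior computed without the examples in a set $S$ is $\nu_{-S}$. For the vague prior $R=\infty$, the posterior is the Gaussian conditioned on the **version space** $K=\{\theta:z_i^\top\theta\ge0\ \forall i\}$.

We write TV for total variation distance and $W_1$ for Wasserstein distance. The symbols $C$ and $c_0$ denote positive absolute constants that may change between occurrences. We use three published facts.

**(F1)** A probability measure with a log-concave density relative to the standard Gaussian is a 1-Lipschitz image of that Gaussian [26]. Hence $\operatorname{Var}(v^\top\theta)\le1$ for unit $v$. By the Gaussian case [27], also $\mathbb E|f-\mathbb Ef|\le\sqrt{\pi/2}\,\mathbb E\|\nabla f\|$ for smooth Lipschitz $f$.

**(F2)** A linear marginal $X$ of a log-concave law is log-concave and satisfies $\Pr(X\le\mathbb EX)\ge1/e$ [28].

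**(F3)** Centered jointly Gaussian variables satisfy $\Pr(|X_i|\le t\ \forall i)\ge\prod_i\Pr(|X_i|\le t)$ [29].

## 4 Method

### 4.1 Uncertainty-based weights

The uncertainty of [1, Sec. 4.3.2] is the posterior probability of a wrong prediction. The predicted class may be sampled from the model's output or taken as its arg-max. These choices give
$$u_i=\mathbb E_\nu\,\sigma(-Rz_i^\top\theta),\qquad \hat u_i=\nu(z_i^\top\theta\le0).$$
Han et al. use $\hat u_i$. We state our theorems for $u_i$ and show next that the two give the same normalized weights for distinct examples under a vague prior. Put
$$a_i=Ru_i,\qquad F=\sum_ia_i,\qquad q_i=\frac{a_i}{F},\qquad Q=\sum_iq_i\delta_{z_i}.$$
We call $Q$ the **reweighted distribution**. The weights $\eta u_i+c$ give a mixture of $Q$ and the empirical distribution, which tends to $Q$ as $\eta/c$ grows.

### 4.2 What the weights measure

Define the relative Gaussian area of the face of $K$ with normal $z$ by
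$$A(z)=\frac{\int_{K\cap z^\perp}\varphi_d\,d\mathcal H^{d-1}}{\int_K\varphi_d}.$$

**Proposition 4.1.** *Suppose $z_i$ occurs $r_i$ times in the data. As $R\to\infty$,*
$$Ru_i\to\frac{A(z_i)}{r_i},\qquad R\hat u_i\to A(z_i)\int_0^{1/2}\frac{t^{r_i-1}}{1-t}\,dt .$$

*Proof.* Write a prior draw as $\theta=s\theta^*+\xi$, with $\xi$ standard Gaussian on $(\theta^*)^\perp$. Let $U_i$ be independent uniform variables on $[0,1]$, and set
$$b_i=\frac{\sigma^{-1}(U_i)}R,\qquad h_i=\frac{b_i-z_i^\top\xi}{\gamma_i},\qquad h=\max_ih_i,\qquad I=\arg\max_ih_i .$$
The variable $b_i$ has distribution function $m\mapsto\sigma(Rm)$ and density $R\sigma(Rm)\sigma(-Rm)$. Hence $Z=\Pr(s>h)$.

In the integral defining $Za_i$, write each factor with $j\neq i$ as $\Pr(b_j<z_j^\top\theta)$. Then change variables from $s$ to $b_i=\gamma_is+z_i^\top\xi$. This gives
$$Za_i=\gamma_i^{-1}\,\mathbb E\big[\varphi(h)\mathbf 1\{I=i\}\big].\tag{1}$$
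The same formula holds for $ZR\hat u_i$, with the bounded factor $\mathbf 1\{U_i\le\frac12\}/(1-U_i)$ inside the expectation.

Distinct $z_i$ give distinct linear forms $-z_i^\top\xi/\gamma_i$, so almost surely one form is strictly largest. For large $R$, the index $I$ is the copy of that point with the largest $U_i$. The face $K\cap z_i^\perp$ is the graph of the $i$-th form over the set where that form is largest, and its area element is $1/\gamma_i$. Dominated convergence gives both limits. ∎

For $R=\infty$ we define $a_i=A(z_i)/r_i$. Formula (1) then holds with $b=0$ and ties broken uniformly. In this case $Q$ is exactly the normalized Gaussian surface area measure of $K$. Replicating examples any number of times leaves it unchanged.

**Remark. (1) Arg-max predictions.** For distinct $z_i$, we have $R\hat u_i\to A(z_i)\log2$. So the case $R=\infty$ of our theorems describes the score of [1] itself. With repeated examples, the arg-max score overcorrects exponentially in $r_i$, whereas $u_i$ does not.

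**(2) Trajectories.** For finite $R$, the ergodic theorem shows that both scores are long-run averages along Langevin dynamics on the regularized training loss. We make no claim about checkpoints of ordinary SGD.

## 5 Theory

**Basic settings.** Throughout, $R\in[1,\infty]$ and
$$\Lambda=\log\big(e+\gamma^2(N+1)\big),\qquad \Gamma=\frac{4\sqrt\Lambda+\Lambda/R}{\gamma^2}.$$
Thus $\Gamma\asymp\sqrt\Lambda/\gamma^2$ as soon as $R\ge\sqrt\Lambda$.

Our first result extends the invariance from exact copies to independently drawn samples, and from vague priors to finite ones.

**Theorem 5.1 (shift invariance).** *Let $\mathcal D$ and $\mathcal D'$ each have at most $N$ examples, $N\ge3$, and margin $\gamma$ with respect to the same $\theta^*$. Suppose the sets $\{z_i\}$ and $\{z'_j\}$ are within Hausdorff distance $\varepsilon$. Then their reweighted distributions satisfy*
$$W_1(Q,Q')\le C\gamma^{-3}(\log N)^{5/4}\sqrt{\varepsilon+1/R+1/N}.$$

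The hypothesis holds whenever both sets come from the same subpopulations and each contains an $\varepsilon$-net of every subpopulation's support. The proportions may be completely different. If the supports are at distance at least $r$ from each other, the share of each group changes by at most $W_1(Q,Q')/r$.

In high intrinsic dimension, samples do not form fine nets. The next result needs no such condition.

**Theorem 5.2 (coverage).** *For every subset $S$ of the training set,*
$$\sum_{i\in S}q_i\ \ge\ \frac{\operatorname{TV}(\nu,\nu_{-S})}{\Gamma}.$$

For $R=\infty$, the numerator is the probability that a classifier trained without $S$ misclassifies some member of $S$. So a subpopulation that cannot be predicted from the rest receives a share $\Omega(\gamma^2/\sqrt\Lambda)$, even if it consists of one example.

We now run RMix with these weights. The analysis in [1] assumes centered data. We arrange this by adding the mirror image $(-x_i,-y_i)$ of each example, with the same weight. For weights $w_i\ge0$ of mean one, the RMix loss is
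$$J(\theta)=\mathbb E\big[w_i\lambda\,\ell(y_i\theta^\top\tilde x)+w_j(1-\lambda)\,\ell(y_j\theta^\top\tilde x)\big],\qquad \tilde x=M\odot x_i+(1-M)\odot x_j .$$
Here $\ell=-\log\sigma$, and $i,j$ are independent uniform indices of the mirrored set. Independently of them, $(\lambda,M)\in[0,1]\times[0,1]^d$ has any law with $\mathbb E[M\mid\lambda]=\lambda\mathbf 1$. This includes vanilla mixup, and CutMix with masks that cover all coordinates equally often.

**Theorem 5.3 (group-wise error).** *Draw $n_g$ independent examples from each subpopulation $P_g$, with $\sum_gn_g=N$. Suppose all supports have margin $\gamma$ with respect to one $\theta^*$. Let the weights satisfy $\sum_i|w_i/N-q_i|\le1/(40\Gamma^2)$, and let $\hat\theta$ minimize $J(\theta)+\frac\rho2\|\theta\|^2$ for any $\rho\ge40\gamma\Gamma^2$. Then, for every $g$,*
$$\mathbb E_{\mathcal D}\Pr_{(x,y)\sim P_g}\big(y\,\hat\theta^\top x\le0\big)\le\frac{12\,\Gamma}{n_g+1}.$$
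*The same bound holds for the Gibbs classifier and the Bayes point.*

The procedure never sees the groups. The tolerance on the weights allows for a small floor $c$ and for Monte Carlo error.

An unregularized hard-margin SVM attains $O(1/(\gamma^2n_g))$ by the leave-one-out argument of [22]. Theorem 5.3 says that uncertainty weights come within a factor $\sqrt\Lambda$ of this under arbitrarily strong weight decay, provided $R\ge\sqrt\Lambda$. In that regime even exact inverse-frequency weights can fail (Section 6).

Both uses of $\Gamma$ are optimal, including the square root of the logarithm.

**Theorem 5.4 (optimality).** *Let $\gamma\le1/4$, $\gamma^2N\ge C$ and $R\in[1,\infty]$.*

*(a) There is a training set of size $N$ and margin $\gamma$ on which every probability vector $q'$ has an index $i$ with $q'_i\le C\operatorname{TV}(\nu,\nu_{-\{i\}})/\Gamma$.*

*(b) For every $1\le n_1\le N$, there are two subpopulations with margin $\gamma$ and sample sizes $n_1$ and $N-n_1$ such that each classifier in Theorem 5.3 has expected error at least $c_0\min\{1,\Gamma/n_1\}$ on $P_1$.*

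Take $n_1=N$ and $R=\infty$. In this range of $\gamma$ and $N$, the worst-case expected error of the Gibbs classifier and of the Bayes point is therefore
$$\Theta\!\left(\frac{\sqrt{\log(\gamma^2N)}}{\gamma^2N}\right).$$

The proofs, given in the Appendix, have three steps. (1) We bound the total weight $F$ by the margin. (2) We bound the weight of each subset from below by Gaussian isoperimetry. (3) We show that regularized RMix points toward the posterior mean. Theorem 5.1 is derived separately from formula (1). The common tool is the following lemma.

**Lemma 5.5.** *For any training set with at most $N+1$ examples and margin $\gamma$,*
$$\bar\theta=\sum_ia_iz_i,\qquad \|\bar\theta\|\le\gamma\Gamma,\qquad F\le\Gamma .$$
*Moreover, for every unit vector $v$, the density of $v^\top\theta$ under $\nu$ is at most $2\Gamma$.*

## 6 Examples

We compare the weights with three alternatives on examples that can be solved by hand.

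**Other weighting rules.** Take three orthonormal points with multiplicities $n^2$, $n$ and $1$, and let $R=\infty$. Proposition 4.1 gives each group a share of exactly $1/3$. Weights $a_i^p$ give shares proportional to the multiplicities raised to the power $1-p$, so only the linear rule balances the groups. A two-valued rule that treats identical examples alike, such as JTT, gives the same weight to two of the groups. One of them then has share at most $1/n$.

**Support vector multipliers.** These also ignore replication, but they do not satisfy Theorem 5.1. Take the four points $(\gamma,\pm\sqrt{1-\gamma^2},0)$ and $(\gamma,0,\pm\sqrt{1-\gamma^2})$. An arbitrarily small tilt of either opposite pair toward the equator moves all the multiplier mass to that pair.

**Inverse frequencies.** Take three groups located at $(1,0,0)$ and $(-2,2,\pm1)/3$. They are separated by $(1,2,0)$. Their balanced mean has inner product $-1/9$ with the first point. Hence RMix with inverse-frequency weights misclassifies the whole first group for all large $\rho$. With uncertainty weights, Theorem 5.3 shows that all three groups are classified correctly once every $n_g\ge12\Gamma$.

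## 7 Conclusion

For Bayesian logistic regression on separable data, the uncertainty weights of RMix are importance weights for a specific target, the Gaussian surface area measure of the version space. This justifies the linear weighting rule and yields optimal coverage of unknown subpopulations and an exact group-wise error rate.

Our results concern the exact posterior with fixed features, and the guarantee for RMix requires strong weight decay. Feature learning, label noise, weak regularization and the checkpoint approximation remain open.

## Appendix: Proofs

### A. Proof of Lemma 5.5

Assume $R<\infty$. The case $R=\infty$ follows by dominated convergence and Proposition 4.1. The gradient of the log-posterior is
$$-\theta+\sum_iR\sigma(-Rz_i^\top\theta)z_i .\tag{2}$$
It has mean zero under $\nu$, which gives $\bar\theta=\sum_ia_iz_i$.

Since $\nu$ has density at most $1/Z$ relative to the prior, Jensen's inequality gives
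$$e^{\|\bar\theta\|^2}\le\mathbb E_\nu e^{\bar\theta^\top\theta}\le e^{\|\bar\theta\|^2/2}/Z.$$
Hence $\|\bar\theta\|^2\le2\log(1/Z)$.

To bound $Z$, put $t=\sqrt{2\Lambda}$ and $E=\{\theta:|z_i^\top\theta|\le t\ \forall i\}$. Note that $(N+1)e^{-\Lambda}\le\gamma^{-2}$. By (F3), the prior mass of $E$ is at least $(1-e^{-\Lambda})^{N+1}\ge e^{-2/\gamma^2}$.

Translate $E$ by $v_0=(t+\Lambda/R)\theta^*/\gamma$. Because $E$ is symmetric, the translate has at least $e^{-\|v_0\|^2/2}$ times the mass of $E$. On the translate every $Rz_i^\top\theta\ge\Lambda$, so the likelihood is at least $e^{-1/\gamma^2}$. Therefore
$$2\log\frac1Z\le\frac{(t+\Lambda/R)^2+6}{\gamma^2}\le(\gamma\Gamma)^2,$$
where we used $\Lambda\ge1$ and $\sqrt2+\sqrt6<4$. It follows that $\gamma F\le\bar\theta^\top\theta^*\le\|\bar\theta\|\le\gamma\Gamma$.

Finally, a smooth density on the line is at most half the integral of its absolute derivative. By (2) and (F1), the density of $v^\top\theta$ is at most
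$$\tfrac12\big(\mathbb E_\nu|v^\top\theta|+F\big)\le\tfrac12(1+\gamma\Gamma+\Gamma)\le2\Gamma.\qquad∎$$

### B. Proof of Theorem 5.2

For finite $R$, let $f(\theta)=\prod_{i\in S}\sigma(Rz_i^\top\theta)$. Then $d\nu/d\nu_{-S}=f/\mathbb E_{\nu_{-S}}f$, and
$$\|\nabla f\|\le f\sum_{i\in S}R\sigma(-Rz_i^\top\theta).$$
Applying (F1) to $\nu_{-S}$ gives
$$\operatorname{TV}(\nu,\nu_{-S})=\frac{\mathbb E_{\nu_{-S}}|f-\mathbb E_{\nu_{-S}}f|}{2\,\mathbb E_{\nu_{-S}}f}\le\sqrt{\frac\pi8}\sum_{i\in S}a_i\le\sum_{i\in S}a_i .\tag{3}$$
This inequality passes to the limit $R=\infty$. Now divide by $F\le\Gamma$. ∎

### C. Proof of Theorem 5.3

**Step 1: RMix points toward $\bar\theta$.** The loss $J$ is convex. It is $\frac12$-smooth, since $\ell''\le\frac14$, $\|\tilde x\|^2\le2$ and the weights have mean one. Because the inputs are centered,
$$-\nabla J(0)=\tau\sum_i\frac{w_i}{N}z_i,\qquad\tau=\tfrac12\,\mathbb E[\lambda^2+(1-\lambda)^2]>0 .$$
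Put $\theta_1=-(F/\tau)\nabla J(0)$. Lemma 5.5 and the hypothesis on the weights give $\|\theta_1-\bar\theta\|\le1/(40\Gamma)$. In particular, $\|\theta_1\|\le2\gamma\Gamma$.

Optimality gives $\rho\hat\theta=-\nabla J(\hat\theta)$, and convexity then gives $\|\hat\theta\|\le\|\nabla J(0)\|/\rho$. By smoothness, the positive multiple $\theta'=(F\rho/\tau)\hat\theta$ satisfies $\|\theta'-\theta_1\|\le\|\theta_1\|/(2\rho)\le1/(40\Gamma)$. Hence
$$\|\theta'-\bar\theta\|\le\frac1{20\Gamma}.\tag{4}$$

**Step 2: comparison with the Gibbs classifier.** Suppose $z^\top\theta'\le0$ for a unit vector $z$. Then $z^\top\bar\theta\le1/(20\Gamma)$. By (F2) and the density bound,
$$\nu(z^\top\theta\le0)\ge\frac1e-\frac{2\Gamma}{20\Gamma}\ge\frac14 .$$
So the error of $\hat\theta$ is at most four times the Gibbs error. The same holds for $\bar\theta$.

**Step 3: leave one out.** Add a fresh example $z$ from $P_g$ to the data. Let $\nu^+$ be the new posterior and $a^+$ the new score of $z$. By (3) and the inequality $\mathbf 1\{m\le0\}\le2\sigma(-Rm)$,
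$$\nu(z^\top\theta\le0)\le\nu^+(z^\top\theta\le0)+a^+\le(2/R+1)a^+\le3a^+ .$$
For $R=\infty$, the term $\nu^+(z^\top\theta\le0)$ is zero. The $n_g+1$ examples from $P_g$ are exchangeable, and their scores sum to at most $\Gamma$. Thus $\mathbb Ea^+\le\Gamma/(n_g+1)$. ∎

### D. Proof of Theorem 5.4

**Construction.** Let $p_0,p_1$ be unit vectors with $p_0^\top p_1=-\frac12$. Put $\beta=2\gamma\le\frac12$ and $s=\sqrt{1-\beta^2}$. A point of *type* $k\in\{0,1\}$ is
$$z=\beta p_k+s\mathbf e,$$
where $\mathbf e$ belongs to a fixed orthonormal family of $2(N+1)^2$ vectors orthogonal to $p_0$ and $p_1$. Every such point has margin $\gamma$ with respect to the unit vector $p_0+p_1$.

Let $m=\lfloor\Gamma/600\rfloor$. When $\gamma^2N$ is large enough, $2\le m\le N/2$.

**Claim.** *If the $N$ training points use distinct vectors $\mathbf e_i$ and at most $m$ of them have type 1, then $p_1^\top\bar\theta<-1$.*

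Let $G$ be the distribution function of $s\zeta+b$, where $\zeta$ is standard normal and $b$ is an independent copy of $b_i$. Equivalently, $G(x)=\mathbb E\,\sigma(R(x+s\zeta))$. Put $\psi=G'/G$.

Let point $i$ have type $k$. Given the planar part of $\theta$, Gaussian integration by parts shows that $\mathbf e_i^\top\theta$ has posterior mean $s\psi(\beta p_k^\top\theta)$. Lemma 5.5 gives $\mathbf e_i^\top\bar\theta=sa_i$. Hence
$$a_i=\mathbb E_\nu\,\psi(\beta p_k^\top\theta).\tag{5}$$

The function $\psi$ is decreasing because $G$ is log-concave. Also $\psi'\ge-s^{-2}\ge-2$, because $G(x)e^{x^2/(2s^2)}$ is a Laplace transform and hence log-convex. Since $\psi(0)\le2\varphi(0)/s\le1$, we get $\psi(x)\le1+2\max(-x,0)$.

For a lower bound, write $G'(x)=s^{-1}\mathbb E\varphi((x-b)/s)$ and let $x\ge1$. The event $b\in[0,1]$ has probability at least $c_0$. The event $b\in[x-1,x]$ has probability at least $e^{-Rx}/4$. Restricting the expectation to each event in turn gives
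$$\psi(x)\ge G'(x)\ge c_0\,e^{-\min(x^2,Rx)}\qquad(x\ge1).\tag{6}$$

The planar part of $\bar\theta$ is $\alpha_0p_0+\alpha_1p_1$, where $\alpha_k$ is $\beta$ times the total score of type $k$. Suppose, for a contradiction, that $p_1^\top\bar\theta=\alpha_1-\alpha_0/2\ge-1$.

By (F1), $\mathbb E_\nu\max(-p_1^\top\theta,0)\le2$. So (5) gives $a_i\le3$ for type 1. Thus $\alpha_1\le3\beta m$ and
$$p_0^\top\bar\theta\le\alpha_0\le6\beta m+2.$$
Put $x=6\beta^2m+2$. By Chebyshev's inequality, $\beta p_0^\top\theta\le x$ with posterior probability at least $3/4$. At least $N/2$ points have type 0, so (5) and (6) give
$$x\ge\beta\alpha_0\ge c_0\gamma^2N\,e^{-\min(x^2,Rx)} .$$
Since $\log x\le\min(x^2,Rx)$, this forces $\min(x^2,Rx)\ge\Lambda/4$ when $\gamma^2N$ is large. Hence $x\ge\gamma^2\Gamma/12$. But $x\le\gamma^2\Gamma/25+2$, and $\gamma^2\Gamma\ge4\sqrt\Lambda$ is large. This contradiction proves the claim.

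**Part (a).** Take exactly $m$ points of type 1, with all $\mathbf e_i$ distinct. By the claim, (F2) and (5), each type-1 point has $a_i\ge\psi(0)/e\ge c_0$.

The variable $X=\mathbf e_i^\top\theta$ is standard normal under $\nu_{-\{i\}}$. Under $\nu$ it has mean $\mu=sa_i$ and variance at most one. Cauchy–Schwarz gives
$$\mu^2=\Big(\int X\,d(\nu-\nu_{-\{i\}})\Big)^2\le2\operatorname{TV}(\nu,\nu_{-\{i\}})\,(2+\mu^2).$$
So each of these $m$ points has $\operatorname{TV}(\nu,\nu_{-\{i\}})\ge c_0$. Any probability vector gives one of them mass at most $1/m\le C/\Gamma$.

**Part (b).** Let $P_2$ produce type 0. Let $P_1$ produce type 1 with probability $p=\min\{1,m/(2n_1)\}$ and type 0 otherwise. In both, choose $\mathbf e$ uniformly and independently of the type.

By Markov's inequality, at most $m$ training points have type 1 with probability at least $1/2$. The training points and the test point use distinct vectors $\mathbf e$ with probability at least $3/4$. Independently of these events, the test point $z$ has type 1 with probability $p$.

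When all three events hold, the claim gives $z^\top\bar\theta<-\beta$. Then the Bayes point errs. RMix errs by (4), since $1/(20\Gamma)<\beta$. The Gibbs classifier errs with probability at least $1/e$ by (F2). Each expected error is therefore at least $p/(4e)$. ∎

### E. Proof of Theorem 5.1

We apply (1) to both training sets with the same $\xi$, and show that the two selected points are usually close.

**Setup.** Put $v(z)=\theta^*-z/(z^\top\theta^*)$, so that $h_i=v(z_i)^\top\xi+b_i/\gamma_i$. Let $\mathcal V$ collect the vectors $v(z)$ from both training sets. They satisfy
$$\|v(z)\|\le1/\gamma,\qquad\|v(z)-v(z')\|\le2\|z-z'\|/\gamma^2.$$
Define
$$H(\xi)=\max_{v\in\mathcal V}v^\top\xi,\qquad L=\mathbb E\varphi(H),\qquad B=\frac{C_1\sqrt{\log N}}\gamma,\qquad\Delta=\frac{2B^2}{\gamma}\Big(\varepsilon+\frac1R+\frac1N\Big).$$
Here $C_1$ is a large absolute constant. We must prove $W_1(Q,Q')\le C\sqrt{B^3\Delta}$. Since $W_1\le2$, we may assume that $B^3\Delta$ is below a small absolute constant.

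A union bound gives $|H|\le\sqrt{2\log(8N)}/\gamma$ with probability at least $1/2$. Hence $L\ge e^{-C\log N/\gamma^2}$. Call a term *negligible* if it is at most $C(NB)^3e^{-B^2/8}$. For $C_1$ large, negligible terms are at most $L/N\le L\Delta$.

Let $D(\xi)$ be the diameter of the set of near-maximizers $\{v\in\mathcal V:v^\top\xi\ge H(\xi)-\Delta\}$.

**Step 1: near-maximizers are close together.** We prove
$$\mathbb E[\varphi(H)D]\le CL\sqrt{B^3\Delta}.\tag{7}$$
Let $\zeta$ be an independent copy of $\xi$. Set
$$t=\sqrt{\Delta/B^3}\le B^{-3},\qquad Y=H\big(\sqrt{1-t^2}\,\xi+t\zeta\big)-H(\xi),\qquad W=\max_{v\in\mathcal V}|v^\top\zeta| .$$
Then $|Y|\le t^2|H|+tW$, and $\mathbb EH^2\le\mathbb EW^2\le B^2$.

Choose two near-maximizers $v_1,v_2$ at distance $D$. Since $\mathbb E_\zeta\max(v_1^\top\zeta,v_2^\top\zeta)=D/\sqrt{2\pi}$,
$$\mathbb E[Y\mid\xi]\ge\frac{tD}{\sqrt{2\pi}}-\Delta-t^2|H| .\tag{8}$$

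On the other hand, $H+Y$ and $H$ have the same law. Hence $\mathbb E[\varphi(H)Y]=-\mathbb E\,\mathcal R$, where
$$\mathcal R=\Phi(H+Y)-\Phi(H)-\varphi(H)Y.$$
We bound this remainder in three cases.

- If $W\le B/\gamma$ and $|H|\le B$, then $|Y|\le2/B$. Taylor's theorem gives $|\mathcal R|\le CB\varphi(H)Y^2$. This case contributes at most $CB^3t^2L=CL\Delta$.
- If $W\le B/\gamma$ and $|H|>B$, then $|Y|\le|H|/2$. So $|\mathcal R|\le|H|e^{-H^2/8}$, which is negligible.
- The event $W>B/\gamma$ has probability at most $4Ne^{-B^2/2}$. Since $|\mathcal R|\le|Y|$, its contribution is negligible by Cauchy–Schwarz.

Thus $\mathbb E[\varphi(H)Y]\le CL\Delta$. Also $\mathbb E[\varphi(H)|H|]\le2BL$. Multiplying (8) by $\varphi(H)$ and taking expectations gives $t\,\mathbb E[\varphi(H)D]\le CL\Delta$, which is (7).

**Step 2: both training sets select near-maximizers.** Outside an event of negligible probability, two bounds hold. All offsets of both sets satisfy $|b_i|\le B^2/R$. All pairs of training points with $\|z-z'\|\le\varepsilon$ satisfy
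$$|(v(z)-v(z'))^\top\xi|\le2\varepsilon B/\gamma^2\le 2\varepsilon B^2/\gamma.$$
The Hausdorff condition then gives $|h-H|\le\Delta$ and $v(z_I)^\top\xi\ge H-\Delta$. The same holds for the quantities $h'$ and $I'$ of $\mathcal D'$. In particular, $\|v(z_I)-v(z'_{I'})\|\le D$. Splitting according to whether $|H|\le B$, we also get
$$\mathbb E|\varphi(h)-\varphi(H)|+\mathbb E|\varphi(h')-\varphi(H)|\le CBL\Delta .\tag{9}$$

**Step 3: test functions.** Let $f$ be 1-Lipschitz on the sphere with $|f|\le2$. By (1),
$$T(f):=\mathbb E\Big[\varphi(h)\frac{f(z_I)}{z_I^\top\theta^*}\Big]=ZF\int f\,dQ .$$
Define $T'(f)$ in the same way for $\mathcal D'$.

We have $z=(\theta^*-v)/\|\theta^*-v\|$ and $1/(z^\top\theta^*)=\|\theta^*-v\|$. So $f(z)/(z^\top\theta^*)$ is bounded by $2/\gamma$ and is 4-Lipschitz as a function of $v$. Combining (7) and (9),
$$|T(f)-T'(f)|\le CL\big(B\Delta/\gamma+\sqrt{B^3\Delta}\big)\le CL\sqrt{B^3\Delta}.$$
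This applies to $f=1$ as well, and (9) gives $T(1)\ge\mathbb E\varphi(h)\ge L/2$. Therefore
$$\Big|\int f\,dQ-\int f\,dQ'\Big|=\Big|\frac{T(f)}{T(1)}-\frac{T'(f)}{T'(1)}\Big|\le C\sqrt{B^3\Delta}.$$
Taking the supremum over $f$ proves the theorem. ∎
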